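# Spectral Monotonicity of Löwner Operators and a $P_*(\kappa)$ Theory for Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

On an irreducible symmetric cone, such as the semidefinite cone, the Cartesian $P_*(\kappa)$ condition for linear complementarity problems reduces to monotonicity. We introduce a handicap $\kappa$ that needs no product structure, and we compute it from eigenvalues. It is the classical handicap on the orthant, and it is finite whenever the solution is unique and Lipschitz in the right-hand side. Given a bound $\kappa$ on the handicap and a strictly feasible point near the central path, we reduce the complementarity gap by a factor $\varepsilon$ in

$$O\Big(\big(\sqrt{(1+\kappa)r}+(1+\kappa)^{3/4}r^{1/4}\big)\log(1/\varepsilon)\Big)$$

iterations on any symmetric cone of rank $r$. Each iteration uses one Cholesky factorization. This improves the bound $O((1+\kappa)\sqrt r\log(1/\varepsilon))$ known for the smaller Cartesian class. The proof rests on a spectral form of monotonicity of the Löwner operator $-x^{-1}$. On an arbitrary proper cone, given a self-concordant barrier and its conjugate, the method has a bound linear in the barrier parameter and, up to a logarithm, in the handicap of the adjoint.

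*Key words:* Löwner operator, Euclidean Jordan algebra, Symmetric cone complementarity problem, Handicap, Interior-point method

*MSC2000 subject classification:* Primary: 90C33, 90C51; secondary: 17C20

## 1. Introduction.

Apply an increasing scalar function $g$ to each coordinate of a vector. The resulting map $G$ satisfies

$$(x_i-y_i)\,\big(G(x)_i-G(y)_i\big)\ge 0\quad\text{for every } i. \tag{1}$$

If coordinates are replaced by eigenvalues in a Euclidean Jordan algebra, $G$ becomes a *Löwner operator*. Kong, Tunçel and Xiu [13] proved, for locally Lipschitz $g$, that the sum of the inequalities (1) survives: $\langle x-y,G(x)-G(y)\rangle\ge0$. They compared this monotonicity with the operator-monotonicity studied by Löwner and Korányi [14]. They also used its strict form to carry Mangasarian's complementarity functions over to symmetric cones.

The difference between (1) and its sum matters for the linear complementarity problem $\mathrm{LCP}(M,q)$, which asks for $x$ such that

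$$x\in K,\qquad y:=Mx+q\in K^*,\qquad \langle x,y\rangle=0. \tag{2}$$

For $K=\mathbb R^n_+$, arguments made coordinate by coordinate reach far beyond monotone $M$. In 1991, Kojima, Megiddo, Noma and Yoshise [11] introduced the $P_*(\kappa)$ matrices, defined by

$$\langle h,Mh\rangle+4\kappa\sum_i\max\{0,h_i(Mh)_i\}\ge0\quad\text{for all } h. \tag{3}$$

They solved the corresponding problems in $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ interior-point iterations. The least $\kappa$ in (3) is the *handicap* of $M$. Every $P$-matrix has a finite handicap. Väliaho [22] showed that the handicap is finite exactly for the sufficient matrices of [2].

On symmetric cones, the monotone case goes back to [6, 20]. Luo and Xiu [16] extended (3) by using one inner product for each factor of the algebra. The bound $O((1+\kappa)\sqrt r\log(1/\varepsilon))$ holds for this *Cartesian* $P_*(\kappa)$ class [24]. With a single factor, however, the Cartesian condition is just monotonicity. Nonmonotone problems on irreducible cones have been studied through $P$-properties [7, 8, 9] and continuation methods [1]. To our knowledge, they have had no counterpart of the complexity theory of [11].

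We supply one by replacing the sum in (3) with $\pi(h,Mh)$, where

$$\pi(h,k):=\inf\big\{\langle x,y\rangle+\langle x',y'\rangle:\ x,x'\in K,\ \ y,y'\in K^*,\ \ x-x'=h,\ \ y-y'=k\big\}. \tag{4}$$

Our results are the following.

(i) On every symmetric cone, $\pi$ has a closed form (Theorem 2). For symmetric matrices it is $\frac12\sum_i(|\lambda_i|+\operatorname{Re}\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the product $hk$. This gives an exact analogue of (1). Unless the cone is an orthant, the only continuously differentiable functions that satisfy it are the nondecreasing Möbius functions (Theorem 5).

(ii) On a symmetric cone, the resulting handicap is the same for $M$ and its adjoint, and it is at most the Cartesian one. It is finite for every problem with a unique solution that is Lipschitz in $q$ (Theorems 7 and 8). Up to an absolute factor, $1+4\kappa$ is the best constant in a gradient inequality for the logarithmic merit function (Theorem 12).

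(iii) Given a bound on the handicap and a strictly feasible point near the central path, problem (2) on a symmetric cone is solved within the iteration bound stated in the abstract (Theorem 14).

(iv) Theorem 16 gives a weaker polynomial bound on every proper cone with a computable pair of conjugate barriers, in terms of the handicap of the adjoint.

For $\kappa\le r$ the bound in (iii) is $O(\sqrt{(1+\kappa)r}\log(1/\varepsilon))$, which improves on [11] even for the orthant. Ma, Végh and Vladu [17] recently obtained, on the orthant, a bound proportional to $\sqrt{1+\kappa}$ with a higher power of the dimension. Their bound is the better one when $\kappa$ is very large compared with the dimension. All our counts are in exact arithmetic. They are polynomial in $\kappa$, which can be exponential in the input length [4].

Several ingredients are borrowed. The norm minimization in Theorem 2 follows Kempf and Ness [10]. Invariance under cone automorphisms was studied for $P$-properties by Gowda and Sznajder [9]. The adjoint enters through multipliers, as in [2, 12]. Our step is of the regularized Newton and negative curvature type used in nonconvex optimization [19, 21, 25], and its combination with a gradient inequality follows Nesterov and Polyak [19].

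Section 2 collects the background. Section 3 treats $\pi$ and Löwner operators, Section 4 the handicap, and Section 5 the algorithm.

We write $A^*$ for the adjoint of an operator, $A^{-*}$ for $(A^*)^{-1}$, and $\|d\|_A$ for $\langle d,Ad\rangle^{1/2}$ when $A\succ0$. The space of real symmetric matrices of order $n$ is $\mathbb S^n$. A point $x$ is *feasible* if $x\in K$ and $Mx+q\in K^*$, and *strictly feasible* if both lie in the interiors. Its *gap* is $\Gamma(x):=\langle x,Mx+q\rangle$. Unless we say otherwise, $K=K^*$ is a symmetric cone.

## 2. Preliminaries.

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Put $L(x)y=x\circ y$ and $Q(x)=2L(x)^2-L(x^2)$. The algebraic facts used below are in [5].

A *scaling* is an element of the group generated by the operators $Q(w)$, $w\in\operatorname{int}K$. This group is closed under adjoints and contains $\exp L(a)=Q(\exp(a/2))$ for every $a$. A scaling $S$ satisfies $SK=K$ and

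$$Q(Sx)=SQ(x)S^*,\qquad (Sx)^{-1}=S^{-*}x^{-1},\qquad \det(Sx)\det(S^{-*}y)=\det x\,\det y. \tag{5}$$

For $u,v\in\operatorname{int}K$, the Nesterov–Todd point [20] provides a scaling with

$$Su=S^{-*}v. \tag{6}$$

We need the eigenvalues of a pair $(h,k)\in\mathcal J\times\mathcal J$, a notion from the theory of Jordan pairs [15]. Define

$$u_1=h,\qquad u_2=Q(h)k,\qquad u_{m+2}=Q(h)Q(k)u_m,\qquad \phi_m(h,k)=\langle u_m,k\rangle .$$

The *eigenvalues of* $(h,k)$ are the complex numbers $\lambda_1,\dots,\lambda_r$ determined by $\sum_i\lambda_i^m=\phi_m(h,k)$ for $m=1,\dots,r$. They depend continuously on the pair, and their sum is $\langle h,k\rangle$. Replacing the pair by $(sh,tk)$ with real $s,t$ multiplies them by $st$. In $\mathbb R^r$ they are the products $h_ik_i$. In $\mathbb S^r$ we have $\phi_m=\operatorname{tr}(hk)^m$, so they are the eigenvalues of $hk$.

**Lemma 1** *(a) The pairs $(h,k)$ and $(Sh,S^{-*}k)$ have the same eigenvalues for every scaling $S$. If $h\in\operatorname{int}K$, these are the eigenvalues of $Q(h^{1/2})k$.*

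*(b) We have $\sum_i\lambda_i^m=\phi_m(h,k)$ for all $m\ge1$, and $\prod_i\lambda_i=\det h\det k$.*

*(c) If $h^2=k^2$, then $\sum_i|\lambda_i|=\|h\|^2$.*

**Proof.** Part (a): By (5), the scaling replaces $u_m$ by $Su_m$, so $\phi_m$ is unchanged. For the second statement, take $S=Q(h^{-1/2})$ and note that $\phi_m(e,k)=\operatorname{tr}k^m$.

Part (b): By Newton's identities, these are polynomial identities in $(h,k)$. They hold for $h\in\operatorname{int}K$ by Part (a), and hence everywhere.

Part (c): Suppose first that $h^2=k^2=e$. Then $Q(h)$ and $Q(k)$ are orthogonal, so the sequence $\phi_m$ is bounded. Thus $\sum_m\phi_mt^m=\sum_i\lambda_it/(1-\lambda_it)$ has no pole in the open unit disc, which means $|\lambda_i|\le1$ for all $i$. The product of the $\lambda_i$ is $\pm1$, so all of them have modulus one.

In general, write $|h|=|k|=\sum_j\rho_jc_j$ with distinct $\rho_j\ge0$ and a complete system of orthogonal idempotents $c_j$. The subalgebras $\mathcal J_j=\{u:c_j\circ u=u\}$ annihilate one another and have ranks $\operatorname{tr}c_j$. Moreover, $h=\sum_j\rho_j\sigma_j$ and $k=\sum_j\rho_j\sigma_j'$, where $\sigma_j,\sigma_j'\in\mathcal J_j$ both have square $c_j$. Therefore $\phi_m(h,k)=\sum_j\rho_j^{2m}\phi_m(\sigma_j,\sigma_j')$. Applying the first case in each $\mathcal J_j$ gives $\sum_i|\lambda_i|=\sum_j\rho_j^2\operatorname{tr}c_j=\|h\|^2$. □

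We also recall some facts from [18, Chapter 2]. Let $B$ be a standard self-concordant barrier with Hessian $H\succ0$, and let $t=\|d\|_{H(x)}<1$. Then $x+d$ is in the domain of $B$, and

$$(1-t)^2H(x)\preceq H(x+d)\preceq(1-t)^{-2}H(x). \tag{7}$$

Integration gives

$$B(x+d)\le B(x)+\langle\nabla B(x),d\rangle+\frac{t^2}2+\frac{t^3}{3(1-t)}, \tag{8}$$

$$\|\nabla B(x+d)-\nabla B(x)-H(x)d\|_{H(x)^{-1}}\le\frac{t^2}{1-t}. \tag{9}$$

Let $f$ be a $\nu$-logarithmically homogeneous self-concordant barrier for a proper cone $K$. Its conjugate $f_*(y)=\sup_x\{-\langle x,y\rangle-f(x)\}$ is such a barrier for $K^*$. We have

$$-\nabla f(x)\in\operatorname{int}K^*,\qquad \nabla^2f_*(-\nabla f(x))=\nabla^2f(x)^{-1},\qquad \langle x,-\nabla f(x)\rangle=\|x\|^2_{\nabla^2f(x)}=\nu, \tag{10}$$

and the same holds with $f$ and $f_*$ exchanged. Put

$$D(x,y):=\langle x,y\rangle+f(x)+f_*(y)\ge0 .$$

On a symmetric cone we always take $f=-\ln\det$. Then $\nu=r$, $f_*=f-r$, $\nabla f(x)=-x^{-1}$ and $\nabla^2f(x)=Q(x)^{-1}$. If $t_1,\dots,t_r$ are the eigenvalues of $Q(x^{1/2})y$, then

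$$D(x,y)=\sum_i(t_i-1-\ln t_i). \tag{11}$$

## 3. Spectral Monotonicity.

We first compute the function (4).

**Theorem 2** *Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $(h,k)$, and let $S$ range over the scalings. Then*

$$\pi(h,k)=\frac14\inf_S\|Sh+S^{-*}k\|^2=\frac12\sum_{i=1}^r\big(|\lambda_i|+\operatorname{Re}\lambda_i\big). \tag{12}$$

**Proof.** All three expressions are unchanged when $(h,k)$ is replaced by $(Sh,S^{-*}k)$.

Take $x=(|h|+h)/2$, $x'=(|h|-h)/2$, $y=(|k|+k)/2$ and $y'=(|k|-k)/2$ in (4). This gives

$$\pi(h,k)\le\tfrac12\big(\langle|h|,|k|\rangle+\langle h,k\rangle\big)\le\tfrac14\|h+k\|^2 .$$

By invariance, $\pi(h,k)$ is at most the middle expression in (12).

For the reverse inequality, let $x,x',y,y'$ be admissible in (4). Adding a small multiple of $e$ to all four, we may assume that they are interior. By (6) we may scale so that $x+x'=y+y'$. Then $h+k=2(x-y')=2(y-x')$, and

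$$\tfrac14\|h+k\|^2=\langle x-y',y-x'\rangle\le\langle x,y\rangle+\langle x',y'\rangle ,$$

because $\langle x,x'\rangle\ge0$ and $\langle y,y'\rangle\ge0$. This proves the first equality.

The function $\|h'\|^2+\|k'\|^2$ attains its minimum on the closure of the orbit $\{(Sh,S^{-*}k)\}$, say at $(h_0,k_0)$. This pair has the same eigenvalues as $(h,k)$. The closure is invariant under scalings, so we may differentiate along $S=\exp(tL(a))$ at $t=0$. We find $\langle a,h_0^2-k_0^2\rangle=0$ for all $a$, that is, $h_0^2=k_0^2$. By Lemma 1(c), the minimum equals $2\sum_i|\lambda_i|$. Since $\langle Sh,S^{-*}k\rangle=\sum_i\operatorname{Re}\lambda_i$ for every $S$, the second equality follows. □

In particular, $\pi(h,-k)=0$ exactly when all eigenvalues of $(h,k)$ are real and nonnegative. This suggests the following form of (1).

**Definition 3** *A map $G$ is* spectrally monotone *if the eigenvalues of $(x-y,\,G(x)-G(y))$ are real and nonnegative for all $x,y$ in its domain.*

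Summing the eigenvalues shows that such a map is monotone. If it is continuous on an open set, it is also operator-monotone, by Lemma 1(a). Spectral monotonicity therefore implies both of the properties compared in [13].

The next lemma is the key to Section 5. For $a=b=0$ it says that $-x^{-1}$ is spectrally monotone on $\operatorname{int}K$. In general it says that this property is stable, with a constant that depends neither on the points nor on the rank.

**Lemma 4** *Let $x,y\in\operatorname{int}K$, $p=x^{-1}+a$ and $z=y^{-1}+b$. If $\omega:=\|a\|_{Q(x)}+\|b\|_{Q(y)}<1$, then*

$$\pi(x-z,\ p-y)\le\frac{\omega^2}{4(1-\omega)} .$$

**Proof.** Since $\omega<1$, both $p$ and $z$ lie in $\operatorname{int}K$. By (5), the statement is invariant when a scaling $S$ is applied to $x,z,b$ and $S^{-*}$ is applied to $p,y,a$. By (6) we may therefore assume $x+z=p+y$. Put $d:=x-y=p-z$. Then $(x-z)+(p-y)=2d$, and Theorem 2 gives

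$$\pi(x-z,p-y)\le\langle x-y,p-z\rangle=-\langle x-y,\,y^{-1}-x^{-1}\rangle+\langle d,a\rangle-\langle d,b\rangle. \tag{13}$$

The first inner product on the right is nonnegative by the monotonicity of $-x^{-1}$, which we now quantify. Let $s=\max\{\|d\|_{Q(x)^{-1}},\|d\|_{Q(y)^{-1}}\}$. That inner product and $s$ are both symmetric in $x$ and $y$, so suppose the first norm is the larger. Let $t_i<1$ be the eigenvalues of $Q(x^{-1/2})d$. Then $\sum_it_i^2=s^2$ and

$$\langle x-y,\,y^{-1}-x^{-1}\rangle=\sum_i\frac{t_i^2}{1-t_i}\ge\frac{s^2}{1+s}.$$

Hence the right side of (13) is at most

$$\omega s-\frac{s^2}{1+s}=\frac{\omega s-(1-\omega)s^2}{1+s}\le\frac{\omega^2}{4(1-\omega)} .\qquad\square$$

Very few Löwner operators share this property with the inverse.

**Theorem 5** *Suppose $r<\dim\mathcal J$. Let $g$ be continuously differentiable on an open interval, and let $G$ be its Löwner operator. Then $G$ is spectrally monotone if and only if $g(t)=\alpha t+\beta$, or $g(t)=\beta-\alpha/(t-c)$ with $c$ outside the interval, where $\alpha\ge0$.*

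**Proof.** "⇐" For affine $g$, use $\pi(h,-h)=0$. Otherwise apply Lemma 4 with $a=b=0$, after the substitution $x\mapsto\pm(x-ce)$.

"⇒" Since $r<\dim\mathcal J$, some Jordan frame has a nonzero Peirce space $J_{12}$. The idempotents $c_1,c_2$ and a nonzero element of $J_{12}$ span a copy of $\mathbb S^2$. The eigenvalues of a pair in this copy are those computed in $\mathbb S^2$, together with zeros. Freezing the remaining eigenvalues of the argument of $G$, we may thus work in $\mathbb S^2$.

Let $x=\operatorname{diag}(s,t)$ with $s\ne t$, and put $m=(g(s)-g(t))/(s-t)$. For real $u$, let

$$h=\begin{pmatrix}u&1\\1&1\end{pmatrix},\qquad k=G'(x)h=\begin{pmatrix}g'(s)u&m\\m&g'(t)\end{pmatrix}.$$

By continuity, $(h,k)$ has nonnegative eigenvalues. Hence $\det h\det k=(u-1)\big(g'(s)g'(t)u-m^2\big)\ge0$ for all $u$, which forces $m^2=g'(s)g'(t)$.

If $g'$ vanishes somewhere, then $g$ is constant. Otherwise $g'>0$, because $G$ is monotone, and

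$$\frac{\partial}{\partial s}\,\frac1{g(s)-g(t)}=-\frac1{g'(t)(s-t)^2}.$$

Integrating shows that $g$ is a Möbius function to the right of $t$. As $t$ is arbitrary, $g$ has the stated form. □

## 4. Handicap.

The following definition makes sense for every proper cone.

**Definition 6** *The* handicap *$\kappa(M)$ of a linear transformation $M$ is the least $\kappa\ge0$ such that*

$$\langle h,Mh\rangle+4\kappa\,\pi(h,Mh)\ge0\quad\text{for all }h. \tag{14}$$

*If there is no such $\kappa$, we put $\kappa(M)=\infty$.*

The handicap vanishes exactly for monotone $M$, and it is unchanged when $M$ is multiplied by a positive number. On the orthant, (12) turns (14) into (3). On a product of cones, $\pi$ is the sum of its values on the factors, and each of these is at least $\max\{0,\langle h_j,k_j\rangle\}$. Hence every Cartesian $P_*(\kappa)$ transformation has handicap at most $\kappa$.

**Theorem 7** *For $0\le\kappa<\infty$, the following are equivalent:*

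*(a) $\kappa(M)\le\kappa$.*

*(b) For every $q$ and all feasible $x,x'$, with $y=Mx+q$ and $y'=Mx'+q$,*

$$\langle x,y'\rangle+\langle x',y\rangle\le(1+4\kappa)\big(\langle x,y\rangle+\langle x',y'\rangle\big). \tag{15}$$

*(c) For every $h$, the eigenvalues of $(h,Mh)$ satisfy $(1+2\kappa)\sum_i\operatorname{Re}\lambda_i+2\kappa\sum_i|\lambda_i|\ge0$.*

*(d) For every scaling $S$, with $M_S:=S^{-*}MS^{-1}$, the operator $I+M_S$ is invertible and*

$$\|(I-M_S)(I+M_S)^{-1}\|^2\le1+4\kappa .$$

*Consequently $\kappa(M^*)=\kappa(M)$. The equivalence of (a) and (b) holds for every proper cone.*

**Proof.** The quadruples admissible for $\pi(h,Mh)$ are exactly the pairs of feasible points with difference $h$, for the various $q$. Expanding $\langle x-x',y-y'\rangle$ gives (a) ⇔ (b). Theorem 2 gives (a) ⇔ (c).

Theorem 2 also shows that (a) is equivalent to $-\langle u,M_Su\rangle\le\kappa\|u+M_Su\|^2$ for all $u$ and $S$. This can be written as

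$$\|(I-M_S)u\|^2\le(1+4\kappa)\|(I+M_S)u\|^2 .$$

This inequality forces $I+M_S$ to be injective, so it is equivalent to (d). Finally, $(M^*)_S=(M_S)^*$, and (d) is invariant under adjoints. □

On the orthant, the equality $\kappa(M^*)=\kappa(M)$ is due to Väliaho [23]. Inequality (15) can be rewritten as

$$\Gamma\Big(\frac{x+x'}2\Big)\le(1+2\kappa)\,\frac{\Gamma(x)+\Gamma(x')}2. \tag{16}$$

Thus the handicap measures how far the gap is from being convex on feasible sets.

The next theorem extends the fact that $P$-matrices have finite handicap.

**Theorem 8** *Let $K$ be a proper cone. Suppose that $\mathrm{LCP}(M,q)$ has a unique solution for every $q$, and that this solution is Lipschitz in $q$ with constant $\ell$. Then $\kappa(M)\le\frac12(1+2\ell\|M\|)^2$.*

**Proof.** We may assume $\|M\|=1$, since positive rescaling changes neither $\kappa(M)$ nor $\ell\|M\|$.

Let $x$ be feasible for $q$, let $y=Mx+q$, and put $m=x-\Pi_K(x-y)$, where $\Pi_K$ is the metric projection. By Moreau's decomposition, $x-m\in K$ and $y-m\in K^*$ are orthogonal. So $x-m$ solves the problem with right-hand side $q+Mm-m$. Orthogonality also gives

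$$\langle x,y\rangle=\|m\|^2+\langle x-m,y\rangle+\langle x,y-m\rangle\ge\|m\|^2 .$$

Let $x'$ be a second feasible point, define $m'$ in the same way, and put $h=x-x'$. The Lipschitz property gives $\|h\|\le(1+2\ell)\|m-m'\|$. Therefore

$$-\langle h,Mh\rangle\le\|h\|^2\le2(1+2\ell)^2\big(\Gamma(x)+\Gamma(x')\big).$$

Now take the infimum over all $q,x,x'$ with $h$ fixed. □

The handicap can be much smaller than this estimate.

**Example 9** On $\mathbb S^n$, let $M(X)=AXA^T$. Assume that the symmetric part $A_s$ of $A$ is positive definite; this family was studied in [8]. Put $\beta=\|A_s^{-1/2}(A-A_s)A_s^{-1/2}\|$. Then

$$\max\{1,\beta^2\}\le1+4\kappa(M)\le34\max\{1,\beta^2\}.$$

So $M$ is not monotone when $\beta>1$, yet its handicap is bounded independently of $n$ and of the conditioning of $A_s$.

To see this, note that the scalings of $\mathbb S^n$ are the congruences, up to an orthogonal change of basis. Hence $M_S$ is the restriction of $\tilde A\otimes\tilde A$ to $\mathbb S^n$, where $\tilde A$ is congruent to $A$. The numerical range of $\tilde A$ lies in the sector $|\arg\zeta|\le\arctan\beta$. For $\zeta,\zeta'$ in this sector, $|1-\zeta\zeta'|/|1+\zeta\zeta'|\le\max\{1,\beta\}$.

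The Crouzeix–Palencia theorem [3] states that $\|R(\tilde A)\|\le(1+\sqrt2)\sup\|R(\zeta)\|$, with the supremum over the numerical range, for every matrix-valued rational function $R$ without poles there. Apply it in each variable. Since $(1+\sqrt2)^4<34$, Theorem 7(d) gives the upper bound.

For the lower bound, suppose $\beta>1$. Choose the congruence so that $\tilde A$ is block diagonal, with one block a plane rotation by $\arctan\beta$. On the traceless matrices of that block, $M_S$ is a rotation by $2\arctan\beta$. The norm in Theorem 7(d) is therefore at least $\beta$.

The Lipschitz assumption in Theorem 8 cannot be dropped.

**Example 10** Let $A=\begin{pmatrix}0&1\\-1&1\end{pmatrix}$. On $\mathbb S^2\times\mathbb R$, define $M(X,t)=(AX+XA^T,\ t+X_{11})$.

Both $A$ and $A^T$ are positive stable and positive semidefinite. By [7], their Lyapunov transformations give uniquely solvable problems for every right-hand side. Since $M$ and $M^*$ are block triangular, $\mathrm{LCP}(M,q)$ and $\mathrm{LCP}(M^*,q)$ have unique solutions for all $q$. However, for $h=(\operatorname{diag}(1,0),-\frac12)$ the eigenvalues of $(h,Mh)$ are $0,0,-\frac14$. Thus $\kappa(M)=\infty$.

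On the orthant, convexity of all solution sets for $M$ and $M^*$ implies a finite handicap [2, 22]. The example shows that this implication fails on symmetric cones.

## 5. Application: An Interior-Point Method.

For a strictly feasible $x$, with $y=Mx+q$, and for $\mu>0$, define

$$\Psi_\mu(x):=D(x,y/\mu)=\frac{\Gamma(x)}\mu+B(x)+\nu\ln\mu,\qquad B(x):=f(x)+f_*(Mx+q).$$

The function $\Psi_\mu$ is nonnegative, but in general it is not convex. On a symmetric cone it vanishes exactly at the central points, where $y=\mu x^{-1}$. Put

$$H(x):=\nabla^2B(x)=\nabla^2f(x)+M^*\nabla^2f_*(y)M,\qquad \eta_\mu(x):=\|\nabla\Psi_\mu(x)\|_{H(x)^{-1}} .$$

Dividing $M$ and $q$ by $\mu$ reduces statements about $\Psi_\mu$ and $\eta_\mu$ to the case $\mu=1$.

**Lemma 11** *Let $K$ be a proper cone and let $\eta:=\eta_1(x)<1$. Then there are $a,b$ with*

$$\|a\|^2_{\nabla^2f(x)^{-1}}+\|b\|^2_{\nabla^2f_*(y)^{-1}}=\eta^2$$

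*such that $p:=a-\nabla f(x)\in\operatorname{int}K^*$, $z:=b-\nabla f_*(y)\in\operatorname{int}K$, and $M^*(x-z)=p-y$.*

**Proof.** Let $d=H(x)^{-1}\nabla\Psi_1(x)$, $a=\nabla^2f(x)d$ and $b=\nabla^2f_*(y)Md$. The norm identity is immediate. The last equation is a rearrangement of

$$a+M^*b=\nabla\Psi_1(x)=y+\nabla f(x)+M^*\big(x+\nabla f_*(y)\big).$$

By (10), $p$ and $z$ are at local distance less than one from interior points, so they are interior. □

The next theorem shows that a gradient inequality takes the place of convexity, and that it does so exactly when the handicap is finite.

**Theorem 12** *(a) Let $\kappa(M)<\infty$. If $x$ is strictly feasible and $\eta_\mu(x)\le\frac13$, then*

$$\Psi_\mu(x)\le\big(1+4\kappa(M)\big)\,\eta_\mu(x)^2 .$$

*(b) Conversely, suppose that $\Psi_1(x)\le c\,\eta_1(x)^2$ for every $q$ and every strictly feasible $x$ with $\eta_1(x)\le\frac13$. Then $1+4\kappa(M)\le\max\{1,4c-1\}$.*

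**Proof.** Part (a): Let $\mu=1$, and take $p=x^{-1}+a$ and $z=y^{-1}+b$ from Lemma 11. In Lemma 4 we have $\omega\le\sqrt2\,\eta<\frac12$, so $\pi(x-z,p-y)\le\eta^2$. Since $p-y=M^*(x-z)$ and $\kappa(M^*)=\kappa(M)$, we obtain

$$-\langle x-z,p-y\rangle\le4\kappa(M)\,\eta^2 .$$

On the other hand, the barrier terms cancel in the identity

$$-\langle x-z,p-y\rangle=D(x,y)+D(z,p)-D(x,p)-D(z,y).$$

Here $D(z,p)\ge0$. We have $Q(x^{1/2})p=e+Q(x^{1/2})a$, and $t-\ln(1+t)\le t^2$ for $|t|\le\frac13$. So (11) gives $D(x,p)\le\|a\|_{Q(x)}^2$. In the same way, $D(z,y)\le\|b\|^2_{Q(y)}$. Hence $D(x,y)\le4\kappa(M)\eta^2+\eta^2$.

Part (b): By (5), the hypothesis also holds for $N=M_S$, for any scaling $S$. Given $u$, choose $q$ so that $x=e$ corresponds to $y=e+tu$. As $t\to0$,

$$\Psi_1=\tfrac12t^2\|u\|^2+O(t^3),\qquad\nabla\Psi_1=t(I+N^*)u+O(t^2),\qquad H\to I+N^*N .$$

So $\|u\|^2\le2c\|R^*u\|^2$ for all $u$, where $R=(I+N)(I+N^*N)^{-1/2}$. The operators $R$ and $R^*$ have the same singular values. It follows that $\|h\|^2+\|Nh\|^2\le2c\|h+Nh\|^2$ for all $h$. Equivalently, $\|h-Nh\|^2\le(4c-1)\|h+Nh\|^2$. Now apply Theorem 7(d). □

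We now describe one iteration, for a radius $0<\delta\le\frac14$. At the current point $x$, write $H=H(x)$ and attempt a Cholesky factorization of

$$W:=\nabla^2\Psi_\mu(x)+2\delta H=\frac{M+M^*}\mu+(1+2\delta)H .$$

(i) If the factorization fails, its first nonpositive pivot yields $d\ne0$ with $\langle d,Wd\rangle\le0$. Normalize $d$ so that $\|d\|_H=\delta$ and $\langle\nabla\Psi_\mu(x),d\rangle\le0$.

(ii) If it succeeds, compute $d_0=-W^{-1}\nabla\Psi_\mu(x)$. Take $d=d_0$ if $\|d_0\|_H\le\delta$, and $d=\delta d_0/\|d_0\|_H$ otherwise.

The new point is $x+d$. We call the step *full* if $d=d_0$, and *damped* otherwise.

**Lemma 13** *On any proper cone, $x+d$ is strictly feasible and $\Psi_\mu(x+d)\le\Psi_\mu(x)$. A damped step decreases $\Psi_\mu$ by at least $\delta^3/2$. After a full step, $\eta_\mu(x+d)\le\frac{40}9\delta^2$.*

**Proof.** Strict feasibility follows from $\|d\|_H<1$. In both cases (i) and (ii), $\langle\nabla\Psi_\mu(x),d\rangle+\frac12\langle d,Wd\rangle\le0$. Since $\Gamma$ is quadratic, (8) gives

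$$\Psi_\mu(x+d)-\Psi_\mu(x)\le-\delta\|d\|_H^2+\tfrac49\|d\|_H^3\le-\tfrac\delta2\|d\|_H^2 .$$

A damped step has $\|d\|_H=\delta$, which proves the stated decrease. For a full step,

$$\nabla\Psi_\mu(x+d)=-2\delta Hd+\big(\nabla B(x+d)-\nabla B(x)-Hd\big).$$

By (9), its $H^{-1}$-norm is at most $\frac{10}3\delta^2$. By (7), passing to $H(x+d)^{-1}$ costs a factor of at most $\frac43$. □

**Algorithm.** The input is a strictly feasible $x^0$, a tolerance $0<\varepsilon\le1$, and parameters $0<\delta\le\frac14$ and $0<\theta\le1$. Start from $x=x^0$ and $\mu=\mu_0:=\Gamma(x^0)/\nu$. A *phase* consists of iterations with fixed $\mu$, up to and including the first full step. After each phase, stop if $\Gamma(x)\le\varepsilon\Gamma(x^0)$. Otherwise replace $\mu$ by $\mu/(1+\theta)$ and begin a new phase.

We write $\Psi^0:=\Psi_{\mu_0}(x^0)$. The following is our main result.

**Theorem 14** *Let $K$ be a symmetric cone of rank $r$, and let $\gamma$ be a real number with $\gamma\ge1+4\kappa(M)$. Put*

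$$\tau=\min\{\gamma,r\},\qquad\delta=\tfrac14(\tau/\gamma)^{1/4},\qquad\theta=(\tau/r)^{1/2}.$$

*From any strictly feasible $x^0$, the algorithm finds a strictly feasible $x$ with $\Gamma(x)\le\varepsilon\Gamma(x^0)$ in at most*

$$1+128\,(\gamma/\tau)^{3/4}\,\Psi^0+257\max\big\{\sqrt{\gamma r},\ \gamma^{3/4}r^{1/4}\big\}\log_2\frac4\varepsilon$$

*iterations. If $\Psi^0\le\tau$, the last term dominates.*

**Proof.** At the end of a phase, Lemma 13 gives $\eta_\mu\le\frac13\sqrt{\tau/\gamma}\le\frac13$. By Theorem 12(a),

$$\Psi_\mu(x)\le\tau/9=r\theta^2/9 .$$

Write $\Gamma(x)=(1+s)r\mu$. By (11) and Jensen's inequality, $s-\ln(1+s)\le\theta^2/9$. For $s\ge\theta$, the left side is at least $\theta^2/(2+2\theta)\ge\theta^2/4$. Hence

$$\Gamma(x)\le(1+\theta)r\mu\le2r\mu. \tag{17}$$

The update of $\mu$ changes the merit function by

$$\theta\,\frac{\Gamma(x)}\mu-r\ln(1+\theta)\le r\theta(1+\theta)-r\Big(\theta-\frac{\theta^2}2\Big)=\frac32\tau .$$

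So every phase after the first starts with $\Psi_\mu\le2\tau$. Since $\Psi_\mu\ge0$, Lemma 13 shows that such a phase has at most $4\tau/\delta^3+1\le257\,\tau^{1/4}\gamma^{3/4}$ iterations. The first phase has at most $2\Psi^0/\delta^3+1$.

By (17) and the inequality $\log_2(1+\theta)\ge\theta$, there are at most $\theta^{-1}\log_2(4/\varepsilon)$ phases after the first. It remains to note that

$$\theta^{-1}\tau^{1/4}\gamma^{3/4}=r^{1/2}\gamma^{3/4}\tau^{-1/4}=\max\big\{\sqrt{\gamma r},\ \gamma^{3/4}r^{1/4}\big\}.\qquad\square$$

**Corollary 15** *Let $K$ be a symmetric cone of rank $r$.*

*(a) If $\kappa(M)<\infty$ and $\mathrm{LCP}(M,q)$ is strictly feasible, then its solution set is nonempty, compact and convex.*

*(b) Suppose that $\mathrm{LCP}(M,q)$ has a unique solution for all $q$, with Lipschitz constant $\ell$, and that a number $c\ge1+\ell\|M\|$ is given. From a strictly feasible point with $\Psi^0\le1$, the gap is reduced by a factor $\varepsilon$ in $O\big((c\,r^{1/2}+c^{3/2}r^{1/4})\log(4/\varepsilon)\big)$ iterations.*

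**Proof.** Part (a): Taking $x'$ strictly feasible in (15) shows that the feasible points with $\Gamma\le1$ form a compact set. Theorem 14 provides feasible points with arbitrarily small gap, so a solution exists. The solution set is closed, and it is midpoint convex by (16).

Part (b): Combine Theorems 8 and 14. □

Finally, the same algorithm works without any Jordan structure, at the price of a weaker bound. In this form it needs no estimate of the handicap.

**Theorem 16** *Let $K$ be a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier $f$, and suppose that the gradients and Hessians of $f$ and $f_*$ are available. Let $\gamma:=1+4\kappa(M^*)$ be finite. With $\delta=\frac14$ and $\theta=1$, from any strictly feasible $x^0$, the algorithm stops after*

$$O\big(\Psi^0+\gamma\nu\log(2\gamma/\varepsilon)\big)$$

*iterations.*

**Proof.** At the end of a phase, $\eta_\mu\le\frac13$ by Lemma 13. Normalize to $\mu=1$, and take $p,z$ from Lemma 11. By (10), each of $\langle x,p\rangle$ and $\langle z,y\rangle$ is at most $\nu+\sqrt\nu/3$. Since $p-y=M^*(x-z)$, we may apply (15) for $M^*$ to the pairs $(x,p)$ and $(z,y)$. This gives

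$$\langle x,y\rangle+\langle z,p\rangle\le\gamma\big(\langle x,p\rangle+\langle z,y\rangle\big)\le3\gamma\nu .$$

In the original normalization, $\Gamma(x)\le3\gamma\nu\mu$.

Hence $\mu$ is halved at most $j:=\lceil\log_2(3\gamma/\varepsilon)\rceil$ times. Each halving increases the merit function by $\Gamma(x)/\mu-\nu\ln2\le3\gamma\nu$. By Lemma 13, there are at most $128(\Psi^0+3\gamma\nu j)$ damped steps and $j+1$ full steps. □
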